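# A short proof of identifiability for probabilistic splice graphs with uniquely derived reads

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** LeGault and Dewey (2013) showed that their RNA-Seq model on a probabilistic splice graph is identifiable under a local condition: every edge must have a read derived uniquely from it, or from its target vertex if that vertex has indegree one.

**Results:** We prove this theorem, for the single-end, error-free model in which it is stated, from one counting identity. The proof gives each edge weight as an explicit ratio of read probabilities. When zero weights are allowed, it recovers all isoform probabilities and all weights except those leaving vertices that are never visited. No method can recover those weights where a choice of edge exists.

## 1 INTRODUCTION

A gene can have many isoforms, and a short RNA-Seq read usually does not reveal which of them produced it. Different isoform frequencies may therefore give the same distribution of reads. A *probabilistic splice graph* (PSG) describes the frequencies through local choices, with one weight for each edge of a graph. The identifiability question is whether the read distribution determines these weights.

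Proposition 1 of LeGault and Dewey (2013) says that it does if every edge is marked by a uniquely derived read. Here we give a direct proof. After division by a known multiplicity, the probability of the marking read is the weight of its edge times a factor that depends only on the vertex the edge leaves. The weights leaving a vertex sum to one, so normalizing removes this factor. The argument needs no induction over the graph, no rank criterion and no evaluation of the model's normalizing constant.

### 1.1 Related work

The model and the theorem are due to LeGault and Dewey (2013), who built on the graphs of Heber *et al.* (2002), Chang *et al.* (2005) and Jenkins *et al.* (2006). Their proof is in their Supplementary Material, which we have not seen, and we know of no other proof. We therefore cannot make a line-by-line comparison or exclude overlap with their argument.

The closest precedent for our formula is their junction-read estimator, which estimates weights from the numbers of reads crossing each edge. They remark that it is consistent, and that it does not apply to alternative transcription start sites (their Section 3.1). Our formula is its population version, corrected for multiplicities and extended to reads lying inside a vertex.

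The ingredients are familiar. Renormalizing to remove an unknown constant is the usual way to convert read fractions to transcript abundances (Trapnell *et al.*, 2010; Pachter, 2011, Equation 6). Normalizing transition frequencies is the classical way to estimate a Markov chain (Anderson and Goodman, 1957). Bernard *et al.* (2014) and Ma *et al.* (2021) express RNA-Seq likelihoods through flows on graphs, and Equation (2) below is an identity of that kind. For full-length isoform models, identifiability was studied by Lacroix *et al.* (2008) and Hiller *et al.* (2009). Our proof does not invoke any of these results.

## 2 METHODS

We recall the model and then state and prove the theorem.

### 2.1 PSG notation

A PSG is a finite directed acyclic graph with a single source $v_0$ and a single sink $v_M$. Each vertex carries a known nucleotide sequence, which is empty for $v_0$ and $v_M$. Each edge $(v,u)$ has a weight $\alpha_{vu}\in[0,1]$, and $\sum_u\alpha_{vu}=1$ for every $v\ne v_M$.

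An *isoform* is a path $t$ from $v_0$ to $v_M$. Its sequence is the concatenation of its vertex sequences and has length $\ell(t)$. Its probability $w(t)$ is the product of its edge weights.

Thus $w$ is the law of the random walk that starts at $v_0$ and steps from $v$ to $u$ with probability $\alpha_{vu}$. Let $f(v)$ be the probability that this walk passes through $v$. We call $v$ *visited* if $f(v)>0$. When all weights are positive, every vertex is visited.

### 2.2 The PSG RNA-Seq model

Fix a read length $L$, and let $D=\sum_t w(t)\ell(t)$, which the model requires to be positive. To generate a read, choose an isoform $t$ with probability $w(t)\ell(t)/D$ and then choose one of its $\ell(t)$ positions uniformly. Report the $L$ letters starting there, continuing if necessary into a poly(A) tail that is regarded as belonging to $v_M$. Equivalently, **each pair consisting of an isoform $t$ and a start position in $t$ has probability $w(t)/D$.**

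The *placement* of the read is the pair $(b,s)$, where $s$ is the subpath from the vertex containing its first letter to the vertex containing its last, and $b$ is its start position within the first vertex. Let $\pi(r)$ be the set of all placements in the graph that spell $r$. This set does not depend on $\alpha$.

A read $r$ is *derived from* $s$ if $(b,s)\in\pi(r)$ for some $b$. It is *uniquely derived from* $s$ if it is derived from $s$ and from no other subpath. We allow several values of $b$, so $|\pi(r)|$ may exceed one.

Given $\alpha$, the reads in a dataset are independent and identically distributed. Identifiability is therefore a question about the distribution $P(r\mid\alpha)$ of one read.

### 2.3 Identifiability of the PSG RNA-Seq model

**PROPOSITION 1** (LeGault and Dewey, 2013; explicit form). *Suppose that every edge $(v,u)$ has a read $r_{vu}$ of one of two kinds:*

1. *$r_{vu}$ is uniquely derived from $(v,u)$;*
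2. *$r_{vu}$ is uniquely derived from $u$, and $u$ has indegree one.*

*Set $q_{vu}=P(r_{vu}\mid\alpha)/|\pi(r_{vu})|$. Then a vertex $v\ne v_M$ is visited exactly when $\sum_x q_{vx}>0$, and in that case*

$$
\alpha_{vu}=\frac{q_{vu}}{\sum_x q_{vx}}, \tag{1}
$$

*where $x$ ranges over the successors of $v$. Hence the model is identifiable: the read distribution determines the weights at every visited vertex, and so determines all of $\alpha$ when the weights are positive.*

**PROOF.** An isoform contains the subpath from which $r_{vu}$ is derived if and only if it uses the edge $(v,u)$. In case 1 the subpath is that edge, and in case 2 that edge is the only way into $u$. Since an isoform never repeats a vertex, it has exactly $|\pi(r_{vu})|$ start positions yielding $r_{vu}$ if it uses $(v,u)$, and none otherwise. Adding the probabilities $w(t)/D$ of these positions gives

$$
q_{vu}=\frac1D\sum_{t\text{ uses }(v,u)}w(t)=\frac{f(v)}{D}\,\alpha_{vu}, \tag{2}
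$$

because the walk uses $(v,u)$ by reaching $v$ and then stepping to $u$. Summing over the successors of $v$ gives $\sum_x q_{vx}=f(v)/D$. This is positive exactly when $v$ is visited, and dividing (2) by it gives (1). ∎

The isoform probabilities are determined even when some weights are zero. If $q_{vu}=0$ for some edge of $t$, then $w(t)=0$ by (2). Otherwise (1) supplies every factor of $w(t)$.

## 3 RESULTS

The proof is complete. We add two examples to show that our treatment of zero weights and of unique derivation does not weaken the theorem.

### 3.1 A worked example, including zero weights

Take $L=2$ and three vertices $a,b,c$ with sequences CC, GG and TT. The six edges and their uniquely derived reads are listed below. The first two reads are of kind 2 and the others are of kind 1. Each has one placement. Write $p=\alpha_{v_0b}$ and $y=\alpha_{bc}$.

| Edge | Read | Read probability |
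|---|---|---|
| $(v_0,a)$ | CC | $(1-p)/D$ |
| $(v_0,b)$ | GG | $p/D$ |
| $(a,v_M)$ | CA | $(1-p)/D$ |
| $(b,c)$ | GT | $py/D$ |
| $(b,v_M)$ | GA | $p(1-y)/D$ |
| $(c,v_M)$ | TA | $py/D$ |

For $p>0$, Equation (1) becomes

$$
p=\frac{P(\mathrm{GG})}{P(\mathrm{GG})+P(\mathrm{CC})},\qquad
y=\frac{P(\mathrm{GT})}{P(\mathrm{GT})+P(\mathrm{GA})}.
$$

The constant $D=2+2py$ depends on both unknowns, but it cancels from both ratios.

For $p=0$, only the isoform through $a$ is produced, and every value of $y$ gives the same read distribution. In any PSG, changing the weights that leave an unvisited vertex likewise leaves the law of the walk unchanged. The original statement must therefore be understood as excluding such weights. Proposition 1 recovers all the others.

### 3.2 The meaning of unique derivation

One might try to read the hypothesis more loosely, asking only for a read whose unique subpath *contains* the edge or vertex in question. That version is false, even for positive weights.

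Take $L=7$ and the graph

$$
v_0\to a\to\{b_1,b_2\}\to m\to\{c_1,c_2\}\to v_M .
$$

Give $a$ the sequence C, give $b_1,m,c_1$ the sequence T, and give $b_2,c_2$ the sequence TT. The read CTTTAAA is uniquely derived from $(a,b_1,m,c_1,v_M)$, and CTTTTTA is uniquely derived from $(a,b_2,m,c_2,v_M)$. Together these subpaths contain every edge except $(v_0,a)$, and they contain $a$, which has indegree one. The looser hypothesis thus holds.

Put $p=\alpha_{ab_1}$ and $y=\alpha_{mc_1}$. The walk spells CTTT, CTTTT or CTTTTT with probabilities

$$
py,\qquad p(1-y)+(1-p)y,\qquad (1-p)(1-y).
$$

These probabilities determine the read distribution and are symmetric in $p$ and $y$. Hence $(p,y)$ cannot be distinguished from $(y,p)$.

## 4 DISCUSSION

The two conditions of LeGault and Dewey serve the same purpose. Each supplies a read that occurs a fixed positive number of times in every isoform using a given edge, and never in any other isoform. All dependence on weights elsewhere in the graph is then confined to the factor $f(v)/D$, which is shared by the edges leaving $v$. Each vertex can therefore be solved separately, without first determining $f(v)$, $D$ or any upstream weight.

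Our result concerns their Proposition 1. We make no claim about the further identifiability conditions or the model extensions in their Supplementary Material.

## REFERENCES

Anderson,T.W. and Goodman,L.A. (1957) Statistical inference about Markov chains. *Ann. Math. Stat.*, **28**, 89–110.

Bernard,E. *et al.* (2014) Efficient RNA isoform identification and quantification from RNA-Seq data with network flows. *Bioinformatics*, **30**, 2447–2455.

Chang,H. *et al.* (2005) The application of alternative splicing graphs in quantitative analysis of alternative splicing form from EST database. *Int. J. Comput. Appl. Technol.*, **22**, 14–22.

Heber,S. *et al.* (2002) Splicing graphs and EST assembly problem. *Bioinformatics*, **18** (Suppl. 1), S181–S188.

Hiller,D. *et al.* (2009) Identifiability of isoform deconvolution from junction arrays and RNA-Seq. *Bioinformatics*, **25**, 3056–3059.

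Jenkins,P. *et al.* (2006) How many transcripts does it take to reconstruct the splice graph? *Algorithms Bioinform.*, **4175**, 103–114.

Lacroix,V. *et al.* (2008) Exact transcriptome reconstruction from short sequence reads. *Algorithms Bioinform.*, **5251**, 50–63.

LeGault,L.H. and Dewey,C.N. (2013) Inference of alternative splicing from RNA-Seq data with probabilistic splice graphs. *Bioinformatics*, **29**, 2300–2310.

Ma,C. *et al.* (2021) Exact transcript quantification over splice graphs. *Algorithms Mol. Biol.*, **16**, 5.

Pachter,L. (2011) Models for transcript quantification from RNA-Seq. arXiv:1104.3889.

Trapnell,C. *et al.* (2010) Transcript assembly and quantification by RNA-Seq reveals unannotated transcripts and isoform switching during cell differentiation. *Nat. Biotechnol.*, **28**, 511–515.
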